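# A SHORT PROOF OF KUMMER'S THEOREM ON NEWTON'S METHOD FOR NON-DIFFERENTIABLE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## Abstract

Kummer (1988) proved local convergence of the iteration $0\in F(x^{k+1},x^k)$, where $F$ is a multifunction, with an explicit rate and range of starting points. He assumes an upper Lipschitz condition with constant $\bar l$ at a solution, an approximation condition with constant $c<1/\bar l$, and that the subproblems are solvable with all their solutions near the given one. We prove this theorem, with the same constants and range, by a direct exclusion argument. No auxiliary proposition is needed, and the estimate for one step involves no passage to a limit.

## Keywords

Generalized Newton method, inclusions, upper Lipschitz condition, strong metric subregularity, rate of convergence

## 0. Introduction

Let $X$ and $Y$ be real Banach spaces, and let $F$ associate a set $F(x,t)\subset Y$ with every $(x,t)\in X\times X$. We write $S(t)=\{x \mid 0\in F(x,t)\}$ and consider the following procedure.

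**ALG**

- step 0: Choose $x^0\in X$.
- step $k+1$: Choose any $x^{k+1}\in S(x^k)$.

For $F(x,t)=\{f(t)+Df(t)(x-t)\}$ this is Newton's method. Replacing $Df(t)$ by a set of operators gives methods for non-differentiable equations. Theorem 1 of B. Kummer (1988) states conditions under which all sequences of ALG that start near a solution $\bar t$ converge to it. Our purpose is to simplify its proof.

The idea is to exclude the points that would violate the asserted estimate. If $x$ is near $\bar t$, regularity keeps $F(x,\bar t)$ away from zero by an amount depending on $\|x-\bar t\|$. If $\|x-\bar t\|$ exceeds the asserted bound, then changing the parameter from $\bar t$ to $x^k$ moves this set by less than that amount. So $x$ cannot be the next iterate.

Some comments on earlier work are in order. The only proof of the theorem in this generality known to us is the original one. It first establishes a stability result for a general solution set $M$ (Kummer's Proposition 1). That argument enlarges the distance $r$ to a radius $r'>r$, introduces a slack $\beta>0$, and then removes both by limits. Kummer remarks that $r'$ can be eliminated when $M$ is compact. The proposition yields an inequality with $r$ on both sides, which is finally solved for $r$.

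The regularity condition is now called strong metric subregularity. Its perturbation theory is presented by A.L. Dontchev and R.T. Rockafellar (2014, Section 3I), R. Cibulka, A.L. Dontchev and A.Y. Kruger (2018, Theorem 2.1), and T. Roubal (2025, Proposition 2.1). The last two results concern sums of mappings. They start from an error bound with no restriction on the size of the residual and again solve an inequality for the distance. Passing from Kummer's condition to such a bound generally requires a smaller neighbourhood, so it does not directly give his range of convergence. For the later theory of Newton's method, see D. Klatte and B. Kummer (2002, 2018).

The proof below dispenses with the stability proposition, the parameters $r'$ and $\beta$, the two limits, and the implicit inequality. It also needs no conversion to an error bound. The gain is one of economy, since the original proof is already elementary. The theorem and its constants are Kummer's, and the principle that a small perturbation cannot create a zero where the residual is large is classical, as in Rouché's theorem.

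Section 1 contains the theorem and its complete proof. Section 2, which the proof does not use, recalls the application to Newton's method and gives an extremal example.

*Notations:* $B_Z$ is the closed unit ball of a space $Z$, and $L(X,Y)$ is the space of bounded linear operators. Sums and multiples of sets are taken elementwise, and $\inf\emptyset=+\infty$.

## 1. The basic result

Fix $\bar t\in X$. For $\varepsilon>0$ and $t\in X$, the dependence of $F$ on its parameter is measured by

$$\tau(\varepsilon,t)=\inf\{\eta>0 \mid F(x,\bar t+t)\subset F(x,\bar t)+\eta B_Y\ \text{ for all } x\in\bar t+\varepsilon B_X\}.$$

Let $0<\bar\varepsilon<\bar\delta$, $\bar l>0$ and $c\ge0$ be constants. Let $\delta,a_0,a_1$ be non-negative functions which vanish at $t=0$ and satisfy

$$\delta(t)\to0,\qquad a_0(t)\to0,\qquad a_1(t)=o(\|t\|)\qquad\text{as } t\to0.$$

We impose three hypotheses.

*Regularity.* If $\|x-\bar t\|\le\bar\varepsilon$, $\|y\|\le\bar\varepsilon$ and $y\in F(x,\bar t)$, then

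$$\|x-\bar t\|\le\bar l\,\|y\|. \tag{1.1}$$

*Approximation.* If $0<\varepsilon\le\bar\delta$ and $\|t\|\le\bar\delta$, then

$$\tau(\varepsilon,t)\le c\|t\|+a_0(t)\,\varepsilon+a_1(t). \tag{1.2}$$

*Solvability.* If $\|t\|<\bar\delta$, then

$$\emptyset\ne S(\bar t+t)\subset\bar t+\delta(t)B_X. \tag{1.3}$$

These are Kummer's conditions (1.3) for $M=\{\bar t\}$, (1.8) and (1.10). He also requires $0\in F(\bar t,\bar t)$ and $\tau(\bar\varepsilon,t)\to0$, which follow from the conditions above.

The normalization $a_0(0)=a_1(0)=0$ costs nothing, because $\tau(\varepsilon,0)=0$. We read his condition $\delta(t)\to0$ as including $t=0$. It then says $S(\bar t)=\{\bar t\}$, which his conclusion for $x^0=\bar t$ requires in any case.

**Theorem 1** (Kummer). *Assume (1.1), (1.2), (1.3) and $q:=c\,\bar l<1$. Then there is $\alpha\in(0,\bar\varepsilon)$ such that $\|t\|<\alpha$ implies*

$$\delta(t)<\bar\varepsilon, \tag{1.4}$$

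$$c\|t\|+a_0(t)\,\bar\varepsilon+a_1(t)<\bar\varepsilon, \tag{1.5}$$

$$\bar l\,a_0(t)<\tfrac12(1-q), \tag{1.6}$$

$$\bar l\,a_1(t)\le\tfrac14(1-q)\|t\|. \tag{1.7}$$

*For every such $\alpha$ and every $x^0$ with $\|x^0-\bar t\|<\alpha$, all steps of ALG can be carried out. Every resulting sequence satisfies*

$$\|x^{k+1}-\bar t\|\ \le\ \frac{2q}{1+q}\,\|x^k-\bar t\|+\frac{2\bar l}{1+q}\,a_1(x^k-\bar t)\ \le\ \gamma\,\|x^k-\bar t\|, \tag{1.8}$$

*where $\gamma=\dfrac{1+3q}{2+2q}<1$.*

**Proof.** Since $q<1$, the limit conditions on $\delta,a_0,a_1$ give (1.4)–(1.7) for all small $t$. So $\alpha$ exists.

Let $\|t\|<\alpha$. By (1.3), $S(\bar t+t)$ is non-empty. Take any $x$ in it and put $r=\|x-\bar t\|$. Then $r<\bar\varepsilon$ by (1.3) and (1.4). Suppose that

$$q\|t\|+\bar l\,a_1(t)<\tfrac{1+q}{2}\,r. \tag{1.9}$$

Then $r>0$, and (1.2) and (1.6) give

$$\bar l\,\tau(r,t)\ \le\ \big(q\|t\|+\bar l\,a_1(t)\big)+\bar l\,a_0(t)\,r\ <\ \tfrac{1+q}{2}\,r+\tfrac{1-q}{2}\,r\ =\ r.$$

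Also $\tau(r,t)<\bar\varepsilon$, by (1.2) and (1.5). As $0\in F(x,\bar t+t)$, the definition of $\tau$ supplies $y\in F(x,\bar t)$ with $\|y\|<\min\{r/\bar l,\ \bar\varepsilon\}$. Now (1.1) gives $r\le\bar l\,\|y\|<r$, a contradiction.

Thus (1.9) is false. Together with (1.7), this means

$$r\ \le\ \tfrac{2}{1+q}\big(q\|t\|+\bar l\,a_1(t)\big)\ \le\ \gamma\,\|t\|.$$

In particular $r<\alpha$, so induction with $t=x^k-\bar t$ and $x=x^{k+1}$ completes the proof. ∎

By (1.8) the convergence is at least linear, and it is superlinear if $c=0$.

The argument also gives the finer estimate that Kummer records after his theorem. Replace $\frac{1+q}{2}$ in (1.9) by $1-\bar l\,a_0(t)$. Again $\bar l\,\tau(r,t)<r$, and the same contradiction follows. Hence, for $\|t\|<\alpha$ and $x\in S(\bar t+t)$,

$$\|x-\bar t\|\le\rho(t):=\frac{q\|t\|+\bar l\,a_1(t)}{1-\bar l\,a_0(t)}. \tag{1.10}$$

So a sequence of Theorem 1 which never reaches $\bar t$ satisfies

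$$\limsup_{k\to\infty}\frac{\|x^{k+1}-\bar t\|}{\|x^k-\bar t\|}\le q. \tag{1.11}$$

## 2. Special multifunctions

### 2.1. Linearized equations and inclusions

Let $f:X\to Y$ be a function, $N$ a multifunction from $X$ to $Y$, and $G(t)\subset L(X,Y)$ a non-empty set for each $t$. Newton's method for $0\in f(x)+N(x)$ is ALG with

$$F(x,t)=f(t)+G(t)(x-t)+N(x).$$

Assume that, for $\|t\|\le\bar\delta$, each $A\in G(\bar t+t)$ has a companion $A_0\in G(\bar t)$ such that

$$\|A-A_0\|\le a_0(t),\qquad \|f(\bar t+t)-f(\bar t)-At\|\le c\|t\|+a_1(t). \tag{2.1}$$

Then (1.2) holds, by the computation in Kummer's Propositions 2 and 3. Indeed, for $n\in N(x)$, the element $f(\bar t+t)+A(x-\bar t-t)+n$ differs from $f(\bar t)+A_0(x-\bar t)+n\in F(x,\bar t)$ by

$$\big(f(\bar t+t)-f(\bar t)-At\big)+(A-A_0)(x-\bar t).$$

For general $N$, the conditions (1.1) and (1.3) remain assumptions. For equations they can be checked directly. Let $N\equiv\{0\}$ and $f(\bar t)=0$, and suppose that each $A_0\in G(\bar t)$ is invertible with $\|A_0^{-1}\|\le\bar l$. Then (1.1) holds for every $\bar\varepsilon$.

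Decrease $\bar\delta$ so that $\bar l\,a_0(t)\le\frac12$ for $\|t\|\le\bar\delta$, and choose $\bar\varepsilon<\bar\delta$. By the Neumann series, each $A\in G(\bar t+t)$ is invertible with $\|A^{-1}\|\le2\bar l$. The elements of $S(\bar t+t)$ are therefore given by

$$x-\bar t=A^{-1}\big(At-f(\bar t+t)\big),\qquad A\in G(\bar t+t). \tag{2.2}$$

Thus (1.3) holds with $\delta(t)=2\bar l\,(c\|t\|+a_1(t))$, and Theorem 1 applies whenever $c\,\bar l<1$.

For $c=0$, the identity (2.2) alone gives superlinear convergence. This is the textbook argument; see C. Clason and T. Valkonen (2020, Theorem 14.1). It needs invertible linear operators and so does not cover Theorem 1.

### 2.2. An extremal example

The following example shows that (1.10) cannot be improved under our hypotheses. Take $X=Y=\mathbb R$ and $\bar t=0$. Let $\bar l,c,a_0,a_1$ be as in Section 1, with $\bar\delta$ so small that $\bar l\,a_0(t)<1$ for $|t|\le\bar\delta$. Define

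$$F(x,t)=x/\bar l+\big(c|t|+a_0(t)|x|+a_1(t)\big)\,[-1,1].$$

Since $F(x,0)=\{x/\bar l\}$, both (1.1) and (1.2) hold with equality. For $|t|\le\bar\delta$, the inclusion $0\in F(x,t)$ is equivalent to $|x|\le\rho(t)$. Hence (1.3) holds with $\delta=\rho$, and the bound (1.10) is attained.

If $a_0=a_1=0$, then $x^k=q^kx^0$ is a sequence of ALG. For $0<q<1$ and $x^0\ne0$ it gives equality in (1.11). For $q\ge1$ and $x^0\ne0$ it does not converge to $\bar t$, so the assumption $c\,\bar l<1$ cannot be dropped.
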